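\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\N}{\mathbb{N}}
\title{Failure of Cancellation in Expected Utilities with Solomonoff and Program Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Abstract}

An unbounded computable utility function has no expectation under an algorithmic prior (de Blanc, 2007). This is the formal core of Pascal's mugging (Yudkowsky, 2007; Bostrom, 2009). A standard reply is that huge gains and huge losses are about equally likely, so that with a well-chosen prior they should cancel when summed symmetrically. The divergence theorem leaves this possibility open.

We show that it fails for every Solomonoff prior, and for every prior that weights programs by their prefix complexity, up to constant factors. The agent observes the values of an unknown function in order, and its utility function is computable and unbounded above. Then any evidence has a finite extension after which the symmetric sums tend to $+\infty$. They continue to do so after all further evidence whose utilities stay within a bound fixed in advance. The same holds for the difference between two inputs. So in some computable environment the agent prefers the worse of two inputs forever, although it sees the results of both.

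For utility functions that pair each gain with an equal loss, we also find the limits of this result. We determine, up to logarithmic factors, how lopsided the tails can be made by a given number of payoffs of a given size; large odds require sizes of Busy Beaver magnitude. A prior that dominates Solomonoff's and is lower semicomputable in an oracle can achieve cancellation iff Chaitin's $\Omega$ is not random relative to that oracle. Finally, cancellation is possible over total functions if the constant factors are replaced by any factor tending to infinity.

\section{Notation}

Let $\{\phi_e\}$ be a G\"odel numbering of the partial computable functions on $\N$, and let $S$ be the set of total ones. The environment is an unknown function $h:\N\to\N$. Except in Theorem~\ref{slack}, inputs are tested in order, so the agent's evidence is a string $s=h(0)\cdots h(t-1)\in\N^*$. We write $s\sqsubseteq f$ if the string or partial function $f$ extends $s$. Logarithms are base 2. The letters $c$ and $C$ denote positive constants, which may change from line to line.

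A \emph{semimeasure} is a function $P:\N^*\to[0,1]$ with $\sum_x P(sx)\le P(s)$. Its sum over any prefix-free set of extensions of $s$ is at most $P(s)$. We abbreviate ``lower semicomputable'' to l.s.c. Let $K$ be prefix complexity, let $m(z)=2^{-K(z)}$, and let $M$ be a universal l.s.c.\ semimeasure (Solomonoff, 1964; Zvonkin and Levin, 1970). The function $m$ is l.s.c.\ and has sum at most 1. We use two standard facts (Downey and Hirschfeldt, 2010):
\begin{enumerate}
\item[(F1)] If $\nu\ge0$ is l.s.c.\ and $\sum_z\nu(z)<\infty$, then $\nu\le Cm$. This also holds relative to any oracle.
\item[(F2)] If $Q$ is an l.s.c.\ semimeasure, then $Q\le CM$.
\end{enumerate}

The agent's prior is a semimeasure $P$, which need not be l.s.c. We call it an \emph{Occam prior} if
\begin{equation}\label{occam}
(\forall s)\quad c\,m(s)\le P(s)\le C\,M(s).
\end{equation}
Two kinds will concern us. A \emph{Solomonoff prior} satisfies $cM\le P\le CM$. A \emph{program prior} satisfies
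\begin{equation}\label{program}
(\forall s)\quad c\,m(s)\le P(s)\le C\sum_{e\,:\,s\sqsubseteq\phi_e}m(e).
\end{equation}
Both are Occam priors, by (F2) applied to $s\mapsto\sum_{t\sqsupseteq s}m(t)$ and to the sum in equation~\ref{program}.

For example, let $K(f)=\min\{K(e):\phi_e=f\}$, and let $p$ be a probability distribution on $S$ within constant factors of $2^{-K(f)}$. This is a prior of the kind de Blanc considers. Then $P(s)=\sum_{f\sqsupseteq s}p(f)$ is a program prior; the lower bound comes from the function $s000\cdots$.

The utility function $U:\N\to\mathbb{Q}$ is computable and unbounded above. (If it is only unbounded below, consider $-U$.) Fix a rational $\lambda\ge|U(0)|$, as large as we like. An output $x$ is \emph{ordinary} if $|U(x)|\le\lambda$, a \emph{gain} if $U(x)>\lambda$, and a \emph{loss} if $U(x)<-\lambda$. A string is ordinary if all its entries are. We call $U$ \emph{symmetric} if there is a computable involution $x\mapsto\bar x$ of $\N$ with $U(\bar x)=-U(x)$.

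A \emph{cutoff} is a sequence of bounded odd functions $\psi_n:\mathbb{R}\to\mathbb{R}$ such that $0\le\psi_n(u)\le u$ and $\psi_n(u)\to u$ for all $u\ge0$. It is \emph{monotone} if each $\psi_n$ is nondecreasing. The main example is \emph{clipping}, $\psi_n(u)=\max(-n,\min(u,n))$. Discarding all utilities outside $[-n,n]$ is a cutoff that is not monotone; it gives the principal value (Easwaran, 2014). The cut-off expected utility of the next input is
\begin{equation}\label{eu}
EU_n(s)=\frac1{P(s)}\sum_x P(sx)\,\psi_n(U(x)).
\end{equation}
Our question is whether $P$ can be chosen so that $\lim_n EU_n(s)$ is finite for every $s$.

\section{Proof of Failure of Cancellation}

Comparing the complexities of a gain and a loss will not answer the question, since for symmetric $U$ we have $K(sx)=K(s\bar x)+O(1)$. Moreover, for symmetric $U$ and any rational $L$, we can average $M$ with its image under the map that reverses every entry with $|U|>L$. This gives a Solomonoff prior whose tails cancel exactly after all evidence with utilities in $[-L,L]$. Leike and Hutter (2015) use a similar averaging for their indifference prior. We need evidence that defeats all such adjustments.

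First we record the form of de Blanc's theorem that we will use.

\begin{lemma}\label{div}
Suppose $P\ge cm$. Let $G\subseteq\N$ be decidable, and let $V:G\to\mathbb{Q}$ be computable, nonnegative and unbounded. Then $\sum_{y\in G}P(sy)V(y)=\infty$ for every $s$.
\end{lemma}
\begin{proof}
Compute distinct $y_j\in G$ with $V(y_j)\ge2^j$. By (F1), $P(sy_j)\ge c2^{-j}$ with $c$ independent of $j$. So infinitely many terms are at least $c$.
\end{proof}

The next lemma is the main step. It gives one string after which infinitely many pairs of outcomes, however improbable, are all ranked the same way by a large factor.

\begin{lemma}\label{bid}
Let $\N$ be partitioned into decidable sets $O$, $G$, $B$, let $x\mapsto x'$ be a computable injection from $B$ to $G$, and let $\sigma\in\N^*$. For each $k\ge1$ there is a string $\tau\in\sigma(O^*G)^j$, with $j\le2^k$, such that every Occam prior $P$ satisfies
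\begin{equation}\label{odds}
(\forall\rho\in O^*)(\forall x\in B)\quad P(\tau\rho x')\ge c\,\frac{2^k}{k^2}\,P(\tau\rho x).
\end{equation}
The constant $c$ does not depend on $k$, $\rho$ or $x$.
\end{lemma}
\begin{proof}
Let $N=2^k$. Whenever $M$ puts weight on a string ending in $x\in B$, we will try to put $N$ times as much on the matching string ending in $x'$. We can use our weight again further along the string. The weight that $M$ puts on a first occurrence of $B$ can be counted only once. So $M$ cannot exhaust our funds more than $N$ times in a row.

Call the strings in $\sigma(O^*G)^j$ the \emph{accounts of generation $j$}. Each generation is prefix-free. The \emph{children} of an account $\tau$ are the strings in $\tau O^*G$, and each account other than $\sigma$ has exactly one parent. Put
\[
b(\tau)=\sum_{\rho\in O^*,\ x\in B}M(\tau\rho x).
\]
The set $\sigma(O\cup G)^*B$ is prefix-free, and each of its members lies in $\tau O^*B$ for exactly one account $\tau$. Summing over all generations, we get
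\begin{equation}\label{budget}
\sum_\tau b(\tau)\le1.
\end{equation}

Fix a computable sequence of strings $s_i$ and nonnegative rationals $\delta_i$ with $M(s)=\sum_{i:s_i=s}\delta_i$. If $s_i=\tau\rho x$ with $\tau$ an account, $\rho\in O^*$ and $x\in B$, we say that $i$ is a \emph{claim} on $\tau$ for the amount $N\delta_i$, payable to the child $\tau\rho x'$. Let $D_i$ be the total amount of the claims $i'<i$ on the same account.

We define the \emph{funds} $a(\tau)$ by recursion on generations. Set $a(\sigma)=1$. Each account pays its claims in order, as far as its funds allow, so the payment on a claim $i$ on $\tau$ is
\[
\min\bigl(N\delta_i,\ \max(0,\,a(\tau)-D_i)\bigr).
\]
The funds of a child are the sum of the payments made to it. Each payment is a computable, continuous, nondecreasing function of $a(\tau)$. Hence $a$ is l.s.c., uniformly in $k$.

An account pays out $\min(a(\tau),Nb(\tau))$ in all, so the funds of each generation sum to at most 1. Call $\tau$ \emph{solvent} if $a(\tau)\ge Nb(\tau)$, and say that it has a \emph{surplus} if the inequality is strict. An account without a surplus passes all its funds to its children. A solvent account pays every claim in full, so for such $\tau$,
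\begin{equation}\label{paid}
(\forall\rho\in O^*)(\forall x\in B)\quad a(\tau\rho x')=N\,M(\tau\rho x).
\end{equation}

Some account of generation at most $N$ has a surplus. Otherwise the funds of each of the generations $0,\dots,N$ would sum to 1. Then $b$ would sum to at least $1/N$ on each of these $N+1$ generations, contradicting equation~\ref{budget}.

Let $j$ be the \emph{last} generation among $0,\dots,N$ that contains an account with a surplus, and let $\tau$ be any such account in it. No account in generations $j+1,\dots,N$ has a surplus. So the funds of each child of $\tau$ equal the total funds of the accounts $\ell$ of generation $N+1$ that extend that child.

Now restrict $a$ to generation $N+1$, multiply by $k^{-2}$, and sum over all $k$. The result is l.s.c.\ and summable. By (F1) and equation~\ref{occam}, $P(\ell)\ge ck^{-2}a(\ell)$ on generation $N+1$, with $c$ independent of $k$. Since this generation is prefix-free,
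\[
P(\tau\rho x')\ge\sum_{\ell\,\sqsupseteq\,\tau\rho x'}P(\ell)\ge\frac{c}{k^2}\,a(\tau\rho x')=\frac{cN}{k^2}\,M(\tau\rho x).
\]
The upper bound in equation~\ref{occam} now gives equation~\ref{odds}.
\end{proof}

\begin{theorem}\label{main}
Let $P$ be an Occam prior and let $\sigma$ be any evidence. There is a finite extension $\tau$ of $\sigma$ such that, for every ordinary string $\rho$ and every monotone cutoff,
\[
\lim_{n\to\infty}EU_n(\tau\rho)=+\infty.
\]
If $U$ is symmetric, $\tau$ can be chosen so that this holds for every cutoff.
\end{theorem}
\begin{proof}
Let $O$, $G$ and $B$ be the ordinary outputs, the gains and the losses. Taking the losses $x$ in increasing order, let $x'$ be the least unused gain with $U(x')\ge|U(x)|$. If $U$ is symmetric, take $x'=\bar x$ instead. In either case $\psi_n(|U(x)|)\le\psi_n(U(x'))$ for the cutoffs in question.

Apply Lemma~\ref{bid} with $k$ so large that the factor in equation~\ref{odds} is at least 2, and write $s=\tau\rho$. Because $x\mapsto x'$ is injective,
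\[
\sum_{x\in B}P(sx)\,\psi_n(|U(x)|)\le\frac12\sum_{y\in G}P(sy)\,\psi_n(U(y)).
\]
Therefore
\[
P(s)\,EU_n(s)\ge-\lambda+\frac12\sum_{y\in G}P(sy)\,\psi_n(U(y)).
\]
The right side tends to $+\infty$ by Fatou's lemma and Lemma~\ref{div}.
\end{proof}

A decision depends only on differences of expected utility, so one might still hope that the divergences of two inputs cancel each other. Suppose the inputs come in rounds of two. In each round the agent chooses one input, receives its utility, and then sees both outputs. For $s$ of even length, the advantage of the first input is
\[
\Delta_n(s)=\frac1{P(s)}\sum_{x,y}P(sxy)\bigl(\psi_n(U(x))-\psi_n(U(y))\bigr).
\]
When $P$ comes from a distribution on total functions, this is the difference between the cut-off expected utilities of the two inputs.

\begin{theorem}\label{mug}
Let $P$ be an Occam prior. Any evidence $\sigma$ of even length has an extension $\tau$ of even length such that $\Delta_n(\tau\rho)\to+\infty$ for every ordinary $\rho$ of even length and every monotone cutoff.
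\end{theorem}
\begin{proof}
Code each pair of outputs as a single letter. By (F1) and (F2), $P$ is still an Occam prior on strings of these letters. Let $O$ be the pairs of ordinary outputs, let $G$ be the pairs consisting of a gain followed by an ordinary output, and let $B$ be all other pairs. Put $V(x,y)=\max(|U(x)|,|U(y)|)$. As $V$ is unbounded on $G$, there is a computable injection $z\mapsto z'$ from $B$ to $G$ with $V(z')\ge V(z)$.

The difference $\psi_n(U(x))-\psi_n(U(y))$ at $z=(x,y)$ is at least $-2\lambda$ on $O$, at least $\psi_n(V(z))-\lambda$ on $G$, and at least $-2\psi_n(V(z'))$ on $B$. Apply Lemma~\ref{bid} with a factor of at least 4. For $s=\tau\rho$ we get
\[
P(s)\,\Delta_n(s)\ge-2\lambda+\frac12\sum_{z\in G}P(sz)\,\psi_n(V(z)),
\]
which tends to $+\infty$ as before.
\end{proof}

In particular, choose outputs $x,y$ with $U(x)<U(y)$, and take $\lambda$ large enough that both are ordinary. The environment $h=\tau xyxy\cdots$ is computable. In every round after $\tau$ the first input is worse, and the agent prefers it by an infinite margin.

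This is not a failure of prediction. For a Solomonoff prior, or for the example $p$ in Section~2, the probabilities of the prefixes of $h$ decrease to a positive limit. So the agent's probability that the next round will be $xy$ tends to 1.

\section{Proof of Bounds on the Evidence Required}

In this section $U$ is symmetric. The \emph{size} of a string is the largest value of $|U|$ on its entries, or 0 for the empty string. Let $m'$ be $m$ relativized to the halting problem. For $L\in\N$, put
\[
T(L)=\sum_{n\ge L}m(n),\qquad T'(L)=\sum_{n\ge L}m'(n).
\]
These tails are inverse forms of Busy Beaver functions (Andreev, 2016). If $T(L)<2^{-k}$, then $L$ exceeds every number of complexity at most $k$. If $T'(L)<2^{-k}$, the same is true for complexity relative to the halting problem.

\begin{theorem}\label{cost}
Let $U$ be symmetric. For $d,L\in\N$, let $R=\min(d,1/T(L))$ if $P$ is a Solomonoff prior, and let $R=\min(d,1/T'(L))$ if $P$ is a program prior. Let $E$ be the set of strings of size at most $L$ with at most $d$ entries that are not ordinary. There are constants $c,C,R_0$, independent of $d$ and $L$, such that whenever $R\ge R_0$:
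\begin{enumerate}
\item[(a)] For every $\tau\in E$, and every $x$ with $U(x)$ sufficiently large,
\[
P(\tau x)\le C\,R(\log R)^2\,P(\tau\bar x).
\]
\item[(b)] For some $\tau\in E$, every ordinary $\rho$, and every gain $x$,
\[
P(\tau\rho x)\ge c\,R(\log R)^{-4}\,P(\tau\rho\bar x).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) In each case we define a summable l.s.c.\ function $\nu$ on the strings $\tau\bar x$, where $\tau$ is arbitrary and $x$ is a gain. It will not depend on $d$ or $L$. Then $P(\tau\bar x)\ge c\,\nu(\tau\bar x)$ by (F1).

Suppose $R=d$. If $\tau$ has exactly $j$ entries that are not ordinary, put
\[
\nu(\tau\bar x)=\frac{M(\tau x)}{(j+2)\log^2(j+2)}.
\]
For fixed $j$ the strings $\tau x$ form a prefix-free set, so $\nu$ is summable. Since $P\le CM$, the bound follows.

Suppose $R<d$ and $P$ is a Solomonoff prior. Put
\[
\nu(\tau\bar x)=M(\tau x)\sum_{\mathrm{size}(\tau)\le n<U(x)}m(n).
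\]
For fixed $n$ the strings $\tau x$ with $\mathrm{size}(\tau)\le n<U(x)$ form a prefix-free set, so $\nu$ is summable. For $\tau\in E$ and large $U(x)$ the inner sum is at least $T(L)/2=1/(2R)$, which gives the bound.

Suppose $R<d$ and $P$ is a program prior. Here a large program can use its own index to approximate the halting problem, as in the limit complexities of Bienvenu, Muchnik, Shen and Vereshchagin (2008). Run the universal prefix-free oracle machine for $e$ steps, using as oracle the part of the halting problem enumerated in $e$ steps. Let $m_e(n)$ be the sum of $2^{-|q|}$ over the programs $q$ of length at most $e$ that output $n$. This is computable, $\sum_n m_e(n)\le1$, and $\liminf_e m_e(n)\ge m'(n)$. Put
\[
\nu(\tau\bar x)=\sum_{e\,:\,\tau x\sqsubseteq\phi_e}m(e)\sum_{\mathrm{size}(\tau)\le n<U(x)}m_e(n).
\]
Each pair $(e,n)$ contributes to at most one string, so $\nu$ is summable. Choose $L_1$ and $e_0$ with $\sum_{n=L}^{L_1}m_e(n)\ge T'(L)/2$ for all $e\ge e_0$. Fix $\tau\in E$. When $U(x)$ is large enough, it exceeds $L_1$, and no $e<e_0$ has $\phi_e(|\tau|)=x$. Then equation~\ref{program} gives $\nu(\tau\bar x)\ge c\,T'(L)P(\tau x)$, as required.

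(b) Run the construction of Lemma~\ref{bid} with $\sigma$ empty, with $O,G,B$ the ordinary outputs, gains and losses, and with $x'=\bar x$. For each $k$ we will find an account $\tau$ of generation $j\le2^k$ that satisfies equation~\ref{odds}, together with an easily described integer $n^*\ge\mathrm{size}(\tau)$.

For a program prior, take $j$ as in Lemma~\ref{bid}. The functions $a$ and $b$ are computable from the halting problem. So with that oracle, given $(k,j)$, we can search for an account $\tau$ of generation $j$ with a surplus. Let $n^*=\lceil\mathrm{size}(\tau)\rceil$. The weights $k^{-2}2^{-k}$ are summable over the pairs $(k,j)$ with $j\le2^k$. By (F1), there is a constant $C_1\ge1$ with
\begin{equation}\label{simple}
m'(n^*)\ge\frac1{C_1k^22^k}.
\end{equation}

For a Solomonoff prior, any solvent account will do. To see this, extend $a$ to all strings. For an account $\tau$ and a nonempty $\rho\in O^*$, let $a(\tau\rho)$ be the total funds of the children of $\tau$ that extend $\tau\rho$. Let $a$ vanish on strings that contain a loss. This is a semimeasure, l.s.c.\ uniformly in $k$. By (F2), $M\ge ck^{-2}a$, so equation~\ref{paid} implies equation~\ref{odds}.

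We therefore take $j$ to be the \emph{first} generation with a solvent account $\tau$. Since $b>0$, we have $a(\tau)>0$. Every account of an earlier generation has $a<Nb$. If the funds of such an account are a known rational, we can list its claims until their total exceeds the funds, and so compute all of its finitely many nonzero payments. By induction, the accounts of generation $j$ with positive funds form a finite list that can be computed from $(k,j)$, with no oracle. Let $n^*$ be the largest of their sizes, rounded up. Then equation~\ref{simple} holds with $m$ in place of $m'$.

In both cases, take the largest $k$ with $C_1k^22^k<R$. Then $j\le2^k\le d$. By equation~\ref{simple}, the weight of $n^*$ exceeds $1/R$, which is at least the whole tail $T'(L)$, or $T(L)$ respectively. So $n^*<L$ and $\tau\in E$. Finally, the maximality of $k$ gives $2^k/k^2\ge cR(\log R)^{-4}$.
\end{proof}

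\section{Proof of Conditions for Cancellation}

We continue to assume that $U$ is symmetric. By Theorem~\ref{main}, a prior that achieves cancellation must violate one of the bounds in equation~\ref{occam}. We first give up the upper bound, and ask what knowledge is needed to supply the extra weight.

Let $\Omega=\sum_{x\in\N}m(x)$, a version of Chaitin's number. A real is \emph{random relative to} $A\subseteq\N$ if it lies outside $\bigcap_kW_k$ whenever the open sets $W_k$ are uniformly enumerable with oracle $A$ and have measure at most $2^{-k}$. The oracles relative to which $\Omega$ is random are called \emph{low for $\Omega$} (Nies, Stephan and Terwijn, 2005). They include the computable sets and almost every set, but not the halting problem.

\begin{theorem}\label{oracle}
Let $U$ be symmetric and let $A\subseteq\N$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some semimeasure $P\ge cM$, l.s.c.\ relative to $A$, has clipped expected utilities $EU_n(s)$ that converge to a finite limit for every $s$.
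\item[(ii)] Some semimeasure $P\ge cM$, l.s.c.\ relative to $A$, satisfies, for every $s$, $P(sx)=P(s\bar x)$ for all but finitely many $x$.
\item[(iii)] $\Omega$ is not random relative to $A$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a computable sequence of outputs $x_i$ and positive rationals $\epsilon_i$ with $m(x)=\sum_{i:x_i=x}\epsilon_i$. Put $\Omega_t=\sum_{i<t}\epsilon_i$ and $J_i=[\Omega_i,\Omega_{i+1}]$.

(ii) implies (i), because all but finitely many terms of equation~\ref{eu} cancel in pairs or vanish.

Now assume (iii). Take open sets $W_k\ni\Omega$, uniformly enumerable in $A$, of measure at most $4^{-k}$. Put
\[
q(x)=\sum_{k\ge1}2^k\sum\{\epsilon_i: x_i=x,\ J_i\subseteq W_k\}.
\]
Then $q$ is l.s.c.\ relative to $A$, and $\sum_xq(x)\le1$. Each $W_k$ contains all but finitely many $J_i$, so $q(x)/m(x)\to\infty$. (The existence of such a $q$ is one direction of a theorem of Miller (2009).)

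Let $w(s)=2^{-|s|-1}\prod_{i<|s|}2^{-\min(s_i,\bar s_i)-2}$, where $s_i$ now denotes the $i$th entry of $s$. Then $\sum_sw(s)\le1$. The function $F(s)=\sum_{t\sqsupseteq s}w(t)$ is l.s.c., and it satisfies $F(sx)=F(s\bar x)$ and $F(s)=w(s)+\sum_xF(sx)$. Set $P=(M+F)/2$ on the empty string, and
\[
2P(sx)=M(sx)+F(sx)+\min\bigl(M(s\bar x),\,w(s)q(x)\bigr).
\]
Then $\sum_x2P(sx)\le M(s)+F(s)\le2P(s)$. So $P$ is a semimeasure, it is l.s.c.\ relative to $A$, and $P\ge M/2$. For fixed $s$, (F1) gives $M(s\bar x)=O(m(x))$, so the minimum equals $M(s\bar x)$ for all but finitely many $x$. This proves (ii).

Finally, suppose $\Omega$ is random relative to $A$, and let $P\ge cM$ be a semimeasure that is l.s.c.\ relative to $A$. We will show that (i) fails, by comparing both tails with $\Omega-\Omega_t$.

For $n\ge1$, let $\nu(n)$ be the sum of $P(sx)$ over all $s$ with no entry of negative utility and all $x$ with $\lceil-U(x)\rceil=n$. These strings $sx$, over all $n$, form a prefix-free set, so $\sum_n\nu(n)\le1$. Let $W_k$ be the union of the open rational intervals $J$ with
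\[
\sum\{\nu(n):\Omega_n\in J\}>2^{k+1}|J|.
\]
These sets are uniformly enumerable in $A$. A finite family of intervals has a subfamily with the same union that covers no point more than twice, so $W_k$ has measure at most $2^{-k}$. Hence $\Omega\notin W_k$ for some $k$. Taking $J=(\Omega_t,v)$ and letting $v$ decrease to $\Omega$, we obtain a bound of the type proved by Ku\v{c}era and Slaman (2001):
\begin{equation}\label{losstail}
(\forall t)\quad\sum_{n>t}\nu(n)\le C\,(\Omega-\Omega_t).
\end{equation}

Compute distinct outputs $y_i$ with $U(y_i)\ge i+1$. For $r\ge1$ and $l\ge0$, put
\[
\pi_l(i)=2^r\,\bigl|J_i\cap[\,l2^{-r},(l+1)2^{-r}]\bigr|,
\qquad
Q_r(y_{i_0}\cdots y_{i_{j-1}})=\prod_{l<j}\pi_l(i_l),
\]
and let $Q_r$ vanish on other strings. Since $\sum_i\pi_l(i)\le1$, the $Q_r$ are uniformly computable semimeasures. By (F2), $P\ge cr^{-2}Q_r$ with $c$ independent of $r$.

Let $j=\lfloor2^r\Omega\rfloor$. As $\Omega$ is irrational, $j2^{-r}<\Omega<(j+1)2^{-r}$. So for $l<j$ each $\pi_l$ is a probability distribution with finite support, while $\pi_j(i)=2^r\epsilon_i$ for all large $i$. Thus the strings of length $j$ on which $Q_r$ is positive form a finite set $Z$ of total $Q_r$-weight 1. Define
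\[
g_+(u)=\sum_{s\in Z}\ \sum_{U(x)>u}P(sx),\qquad g_-(u)=\sum_{s\in Z}\ \sum_{U(x)<-u}P(sx).
\]
For $t=\lfloor u\rfloor$ large enough,
\[
g_+(u)\ge\frac{c\,2^r}{r^2}\sum_{i\ge t}\epsilon_i=\frac{c\,2^r}{r^2}\,(\Omega-\Omega_t).
\]
No string in $Z$ has an entry of negative utility, so $g_-(u)\le C(\Omega-\Omega_t)$ by equation~\ref{losstail}. Choose $r$ so that $g_+(u)\ge2g_-(u)$ for all large $u$. With clipping,
\[
\sum_{s\in Z}P(s)\,EU_n(s)=\int_0^n(g_+-g_-)\,du\ge\frac12\int_0^ng_+\,du-O(1).
\]
This tends to $+\infty$ by Lemma~\ref{div}. Since $Z$ is finite, $EU_n(s)$ is unbounded for some $s\in Z$.
\end{proof}

We can instead relax the lower bound. For distributions on $S$, the slightest relaxation is enough, even if inputs may be tested in any order.

\begin{theorem}\label{slack}
Let $U$ be symmetric, and let $g:S\to[1,\infty)$ be such that $\{f:g(f)\le r\}$ is finite for every $r$. There is a probability distribution $p$ on $S$ with
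\[
c\,2^{-K(f)}/g(f)\le p(f)\le C\,2^{-K(f)}
\]
and the following property. Let $S_I$ be the set of $f\in S$ that take prescribed values on a finite set $I$, and let $k\notin I$. Then $\sum_{f\in S_I}p(f)\,\psi_n(U(f(k)))$ has a finite limit, which is the same for every cutoff.
\end{theorem}
\begin{proof}
Let $\theta_k:S\to S$ replace the value $f(k)$ by $\overline{f(k)}$. Let $\Gamma_j$ be the finite group generated by $\theta_0,\dots,\theta_{j-1}$. There are constants $C_j$, with $C_0=1$, such that $2^{-K(\theta f)}\ge2^{-K(f)}/C_j$ for all $\theta\in\Gamma_j$ and $f\in S$.

Choose finite sets $\emptyset=F_0\subseteq F_1\subseteq\cdots$ with union $S$, such that $F_j$ is $\Gamma_j$-invariant and contains every $f$ with $g(f)<C_j$. Then $F_{j+1}-F_j$ is $\Gamma_j$-invariant. On this set put $p(f)=\min_{\theta\in\Gamma_j}2^{-K(\theta f)}$, and then normalize $p$ over $S$. The stated bounds hold, because $g\ge C_j$ outside $F_j$.

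For $f\notin F_{k+1}$ we have $p(\theta_kf)=p(f)$. The map $\theta_k$ preserves $S_I-F_{k+1}$ and changes the sign of $U(f(k))$. So the terms outside $F_{k+1}$ sum to zero for every $n$. The limit is the finite sum of $p(f)U(f(k))$ over $S_I\cap F_{k+1}$.
\end{proof}

\section{Remarks}

De Blanc (2007, 2009) proves that the series for expected utility diverges, by finding infinitely many large terms. That argument cannot decide whether the terms cancel. Indeed, with $g(f)=K(f)+1$, the prior in Theorem~\ref{slack} meets his hypotheses, and its terms do cancel. For Occam priors, Theorem~\ref{main} closes this way out. Since clipping eventually leaves a bounded function unchanged, \emph{under an Occam prior, the clipped expectations of a computable utility function converge after all evidence iff the function is bounded.}

Leike and Hutter (2015) obtain bad behavior from AIXI by choosing the universal machine. Here the machine is arbitrary and we choose the evidence. In fact the strings of Lemma~\ref{bid} do not depend on the prior, and each Occam prior is defeated by all but finitely many of them. Playing against the enumeration of a semimeasure is a familiar method (G\'acs, 1983; Andreev and Kumok, 2014). We do not know of an earlier form of Lemma~\ref{bid}, or of the characterization of lowness for $\Omega$ in Theorem~\ref{oracle}.

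Equation~\ref{eu} gives utility 0 to the event that no output appears. Other conventions are discussed by Wyeth and Hutter (2025). Giving that event another finite utility, or conditioning on an output, does not affect Theorem~\ref{main}.

Our proof does not provide an algorithm for finding $\tau$, and Theorem~\ref{cost} shows that large odds require enormous payoffs to have been observed. The cutoff is removed separately at each round; we claim nothing against an agent that keeps a fixed cutoff. We have also not determined whether the permanence in Theorems~\ref{main} and~\ref{mug} survives when the later inputs are tested out of order.

\end{document}
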